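# On the Smallest Linear and Semidefinite Formulations of Robust Combinatorial Optimization Problems with Cardinality Constrained Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Kwon reduced a robust 0–1 problem with $n$ uncertain costs and budget $\Gamma$ to $\lceil (n-\Gamma)/2\rceil+1$ nominal problems. We show that, in the worst case, no linear formulation does better, and that semidefinite formulations save at most a polylogarithmic factor. A formulation may depend arbitrarily on the feasible set, the deviations and the budget, but must be exact for all nonnegative nominal costs. For distinct deviations, the worst-case asymptotic ratio of robust to nominal linear size is exactly the Lee–Kwon number. Robust shortest paths in acyclic graphs with $m$ arcs have worst-case linear size $\Theta(m^2)$ and semidefinite size $\Omega(m^2/\log^4 m)$. The same bounds hold for robust assignment with $m$ variables. All bounds are unconditional.

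**Keywords:** robust combinatorial optimization; extended formulations; semidefinite programming

## 1 Robust combinatorial optimization problem and its formulations

Consider a feasible set $X\subset\{0,1\}^m$ and a nominal cost vector $c$. The first $n$ items are uncertain, with deviations $d_1\ge\cdots\ge d_n>0$, and we put $d_j=0$ for all $j>n$. For an integer budget $1\le\Gamma\le n$, the robust problem is

$$Z^*(c)=\min_{x\in X}\{c^\top x+f(x)\},\qquad f(x)=\max_{|J|\le\Gamma}\sum_{j\in J}d_jx_j. \tag{1}$$

Bertsimas and Sim (2003) solved (1) through $n+1$ nominal problems. The count was lowered to $n-\Gamma+2$ by Álvarez-Miranda et al. (2013), to $n-\Gamma+1$ by Park and Lee (2007), and to $\lceil (n-\Gamma)/2\rceil+1$ by Lee and Kwon (2014). Atamtürk (2006) showed that a tight linear program for the nominal problem yields a tight linear program of polynomially related size for the robust one. Strong formulations matter because the usual compact mixed-integer model has a weak relaxation (Büsing et al., 2023).

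We ask whether the factor of order $n$ belongs to the robust problem or only to these methods. We therefore allow every linear or semidefinite model, including models designed for one particular $X$.

A *formulation* of (1) is a set $Q\subset\mathbb R^{m+1}$ such that

$$(x,f(x))\in Q\quad\forall x\in X,\qquad\qquad c^\top x+t\ge Z^*(c)\quad\forall (x,t)\in Q,\ \forall c\ge0. \tag{2}$$

Thus minimizing $c^\top x+t$ over $Q$ gives $Z^*(c)$. The set $Q$ may depend on $X$, $d$ and $\Gamma$, but not on $c$. A set has *linear size* $r$ if it is a projection of a system with $r$ linear inequalities. It has *semidefinite size* $r$ if it is a projection of a system with one linear matrix inequality of order $r$. Equations and auxiliary variables are free. Linear systems are the diagonal case of semidefinite ones.

The earlier lower bounds that we know restrict the method. Buchheim (2020) treats oracle algorithms for other uncertainty sets, and the preprint arXiv:2612.32152 treats lists of dual parameters that must work for every $X$. Conforti et al. (2020) bound the number of variables needed for a union of general polytopes, whereas the pieces in our problem are all copies of one polytope.

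In this paper, we show that the Lee–Kwon number, corrected for ties, is the exact worst-case growth factor of linear size when certain items may be added freely. For semidefinite size it is correct up to a polylogarithmic factor. We also determine the worst-case size for robust shortest paths and assignment, up to a constant factor in the linear case and a factor $O(\log^4 m)$ in the semidefinite case.

## 2 New Results

We begin with the decomposition of Lee and Kwon (2014), written so that it accounts for ties; see also Büsing et al. (2023). Let $p_1=\Gamma$. Given $p_k$, put $\theta_k=d_{p_k+1}$. If $\theta_k=0$, stop and put $L=k$. Otherwise let $p_{k+1}$ be the first index $p$ with $d_p<\theta_k$. Then $p_{k+1}\ge p_k+2$ and

$$d_{p_1}\ge\theta_1>d_{p_2}\ge\theta_2>\cdots>d_{p_L}\ge\theta_L=0. \tag{3}$$

Hence $L\le\lceil (n-\Gamma)/2\rceil+1$, with equality if $d_1,\dots,d_n$ are distinct.

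**Lemma 1.** *If $\operatorname{conv}X$ has linear size $r$, then (1) has a formulation of linear size $L(r+1)$.*

*Proof.* For $\theta\ge0$, let $G_\theta(x)=\Gamma\theta+\sum_j\max(d_j-\theta,0)x_j$. We have $G_\theta(x)\ge f(x)$, with equality when $\theta$ lies between the $\Gamma$-th and $(\Gamma+1)$-th largest of the numbers $d_jx_j$.

If $x$ selects at most $\Gamma$ uncertain items, then $\theta_L=0$ gives equality. Otherwise let $p$ be the index of its $\Gamma$-th item, and take the largest $k$ with $p_k\le p$. Then $\theta_k=d_{p+1}$ if $p=p_k$, and $\theta_k=d_p$ if $p>p_k$. Both values give equality. Therefore $f=\min_kG_{\theta_k}$ on $X$.

Now use the standard disjunctive system

$$x=\sum_kx^k,\qquad t=\sum_k\Big(\Gamma\theta_k\lambda_k+\sum_j\max(d_j-\theta_k,0)x^k_j\Big),$$

$$x^k\in\lambda_k\operatorname{conv}X,\qquad\lambda\ge0,\qquad\sum_k\lambda_k=1.$$

It satisfies (2). Homogenizing the description of $\operatorname{conv}X$ expresses it with $L(r+1)$ inequalities. □

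For the lower bounds, let $V_1,\dots,V_q$ be disjoint finite sets, where $q\in\{3,4\}$, and let $\mathcal V=V_1\times\cdots\times V_q$. We identify a tuple with its set of entries. A function on $\mathcal V$ is *pairwise* if it is a sum of functions of two coordinates. Let $M_{\mathcal V}$ be the matrix with a row for each nonnegative pairwise function $g$, a column for each $S\in\mathcal V$, and entries $g(S)$.

The nonnegative rank $\operatorname{rk}_+M_{\mathcal V}$ is the least number of nonnegative rank-one matrices with sum $M_{\mathcal V}$. The semidefinite rank $\operatorname{rk}_{\rm psd}M_{\mathcal V}$ is the least $r$ such that $g(S)=\operatorname{tr}(A_gB_S)$ for positive semidefinite matrices $A_g,B_S$ of order $r$.

We say that an instance of (1) *encodes* $\mathcal V$ if all its solutions have the same cardinality and there are solutions $x^S$, $S\in\mathcal V$, with the following properties.

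- (E1) For some affine function $\psi$, we have $f-\psi\ge0$ on $X$, with equality exactly at the solutions $x^S$.
- (E2) For each pairwise $g$, there is a linear function $\ell$ with $\ell(x^S)=g(S)$ for all $S$.

**Lemma 2.** *Suppose that an instance encodes $\mathcal V$ and that $Q_1\cup\cdots\cup Q_K$ is a formulation of it. If the $Q_i$ have linear sizes $r_i$, then $\sum_i(r_i+1)\ge\operatorname{rk}_+M_{\mathcal V}$. The same holds for semidefinite sizes and $\operatorname{rk}_{\rm psd}$.*

*Proof.* Let $g\ge0$ be pairwise, and take $\ell$ from (E2). Since $X$ is finite, (E1) gives $f-\psi+\delta\ell\ge0$ on $X$ for some $\delta>0$. Add a large multiple of the cardinality equation. We obtain $c\ge0$ and $\gamma\le Z^*(c)$ with

$$c^\top x^S+f(x^S)-\gamma=\delta g(S)\qquad\forall S\in\mathcal V.$$

By (2), the function $c^\top x+t-\gamma$ is nonnegative on each $Q_i$.

We use the factorization theorem (Yannakakis, 1991; Gouveia et al., 2013; Fiorini et al., 2015). If affine functions are nonnegative on a set of linear or semidefinite size $r$, then the matrix of their values at points of the set has nonnegative or semidefinite rank, respectively, at most $r+1$.

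Assign each $S$ to a set $Q_i$ containing $(x^S,f(x^S))$. After rescaling rows, the columns assigned to $Q_i$ have the corresponding rank at most $r_i+1$. Both ranks are subadditive over blocks of columns. □

**Lemma 3.** *We have $\operatorname{rk}_+M_{\mathcal V}\ge|\mathcal V|$ if $q=3$, and $\operatorname{rk}_+M_{\mathcal V}\ge|\mathcal V|/16$ if $q=4$.*

*Proof.* The supports of the rank-one terms are rectangles of positive entries, and they cover all positive entries.

1. Let $q=3$, and let $\sigma$ be a uniformly random $\pm1$ coloring of $V_1\cup V_2\cup V_3$. The indicator that $(a,b,c)$ is monochromatic equals $(1+\sigma_a\sigma_b+\sigma_a\sigma_c+\sigma_b\sigma_c)/4$, so it is a row of $M_{\mathcal V}$. Weight each entry by the probability of its coloring. The positive entries have total weight $|\mathcal V|/4$.

   Consider a rectangle whose columns form a hypergraph with components $B_1,\dots,B_J$. If $B_j$ has $n_1,n_2,n_3$ vertices in the three parts, then $|B_j|\le n_1n_2n_3\le2^{n_1+n_2+n_3-3}$. Thus $B_j$ is monochromatic with probability at most $1/(4|B_j|)$. The rectangle has weight at most
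   $$\Big(\sum_j|B_j|\Big)\prod_j\frac1{4|B_j|}\le\frac J{4^J}\le\frac14.$$
   Hence at least $|\mathcal V|$ rectangles are needed.

2. Let $q=4$ and $v=\sum_i|V_i|$. For each $A\subset\bigcup_iV_i$, the function $(|A\cap S|-1)^2$ is a row of $M_{\mathcal V}$. It is positive at the disjoint pairs $(A,S)$, of which there are $|\mathcal V|2^{v-4}$. Kaibel and Weltge (2015, proof of Theorem 1) showed that, on a ground set of size $v$, a rectangle containing no pair with $|A\cap S|=1$ contains at most $2^v$ disjoint pairs. The bound follows. □

The semidefinite case needs two further lemmas. Call a scalar or vector-valued function of $q$ coordinates *thin* if it is a sum of functions that each omit at least one coordinate. If two values, labeled $0$ and $1$, are chosen for each coordinate, then every thin $h$ satisfies

$$\sum_{y\in\{0,1\}^q}(-1)^{|y|}h(y)=0,\qquad\text{where }|y|=\sum_iy_i. \tag{4}$$

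For $q=3$, the next proof rests on the conflict between a linear and a quadratic ratio, as in the work of Gouveia et al. (2010) on two-level polytopes. For $q=4$, we use the three-part construction to force approximate equalities between vectors.

**Lemma 4.** *For $q\in\{3,4\}$, there are finite sets $\Sigma_1,\dots,\Sigma_q$ and a nonnegative pairwise function on their product that is not a sum of squares of thin functions.*

*Proof.* A *pattern* is a $q$-partite graph with real edge weights in which every $q$-clique $S$ has total weight $g(S)\ge0$. Below, "clique" means $q$-clique. It suffices to find a pattern with no thin vector-valued $h$ satisfying $\|h(S)\|^2=g(S)$ on all cliques. Indeed, we can then insert the missing edges with a large weight.

A *cube* is a complete pattern with two vertices in each part. Any nonnegative quadratic function on $\{0,1\}^q$ gives the clique weights of a cube. We enlarge patterns by two operations, both of which preserve the old cliques and their weights.

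*Gluing.* Suppose two patterns intersect in a complete $q$-partite graph $B$ that meets every part, and their clique weights agree on $B$. Let $w_1,w_2$ be their edge weights. Choose a part-preserving map $\pi$ from the vertices of the second pattern onto $B$ that fixes $B$. Add $(w_1-w_2)(\pi u,\pi v)$ to each edge $uv$ of the second pattern. This changes no clique weight and makes the edge weights agree on $B$. Every clique of the union lies in one of the two patterns, so the union is a pattern.

*Linking.* Let $S,S'$ be cliques of equal weight $\alpha$. Form a sequence $v_1,\dots,v_{5q}$ that runs cyclically through the parts and consists of $S$, then $3q$ new vertices, then $S'$. Join vertices whose positions differ by less than $q$. A new vertex joined to the first block is neither equal nor adjacent to a new vertex joined to the last block. Hence the new cliques are exactly the windows $\{v_t,\dots,v_{t+q-1}\}$ with $2\le t\le4q$.

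The edge $v_tv_{t+q-1}$ is new and lies in only one window, so we can give every window weight $\alpha$. Now $S$ and $S'$ are connected by $4q$ steps through cliques of weight $\alpha$, and each step replaces one vertex.

1. Let $q=3$, and consider thin functions $h$ that vanish on all triangles of weight zero.

   (a) Suppose two triangles of weight $\alpha$ differ in one vertex, say the third. Glue on a cube with weights $\alpha(1-y_1)(1-y_2)$, identifying the triangles with $000$ and $001$. By (4), $h$ agrees on them. After linking, we can in this way force $h$ to agree on any two triangles of equal weight.

   (b) Given a triangle $S$ of weight $\alpha$, glue on a cube with weights $\alpha(1-y_1)(2-y_2-y_3)$, where $S=001$. Use (a) to force $h(010)=h(001)$. The triangle $000$ has weight $2\alpha$, and (4) gives $h(000)=2h(S)$.

   Start from one triangle and repeat (b). For every power of two $R$, we obtain a pattern $T_R$ with triangles $S,S'$ of weights $1,R$ such that every $h$ under consideration satisfies
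   $$h(S')=R\,h(S). \tag{5}$$
   If $\|h\|^2=g$, then (5) gives $R=R^2$. Hence $T_2$ is the required pattern.

2. Let $q=4$. Start with the cube with weights $(|y|-1)(|y|-2)/2$. These are $1,0,0,1,3$ for $|y|=0,1,2,3,4$. Link $0000$ to each of the four cliques with $|y|=3$.

   Each of the resulting 64 steps joins two cliques $S\cup\{w\}$ and $S\cup\{w'\}$ of weight 1. For each step, take a new copy of $T_R$ whose distinguished triangle of weight 1 is $S$. Join $w$ and $w'$ to all its vertices with weight zero, and glue the result along $S\cup\{w,w'\}$.

   Suppose $h$ is thin and $\|h\|^2=g$. On the triangles $T$ of this copy, the function $k(T)=h(T\cup\{w\})-h(T\cup\{w'\})$ is thin, because the summand that omits the part of $w$ cancels. It also vanishes on triangles of weight zero. By (5),
   $$R\|k(S)\|=\|k(S')\|\le2\sqrt R.$$
   Thus each step changes $h$ by at most $2/\sqrt R$.

   On the initial cube, (4) gives $h(1111)=\sum_{|y|=3}h(y)-h(0000)$. Consequently
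   $$3-\sqrt3\le\|h(1111)-3h(0000)\|\le128/\sqrt R,$$
   which fails for $R=2^{14}$. □

We turn this fixed example into a size bound by the method of Lee, Raghavendra and Steurer (2015). For a function on the Boolean cube that needs squares of polynomials of degree $q$, their theorem gives the exponent $(q-1)/2$. In our instances this would not exceed the nominal size. The proof below reaches the full exponent $q$ by discarding the columns of large trace, in place of their rescaling step.

**Lemma 5.** *There is an absolute constant $\kappa>0$ such that, for $q\in\{3,4\}$,*

$$\operatorname{rk}_{\rm psd}M_{\mathcal V}\ge\kappa\,\frac{|\mathcal V|}{\log^q(2|\mathcal V|)}.$$

*Proof.* Take $g$ from Lemma 4, scaled so that $g\le1$. All expectations below are uniform. The cone of sums of squares of thin functions is closed, since it is generated by a compact set of functions of mean one. By separation, there are $\varepsilon>0$ and a function $D$ on $\prod_i\Sigma_i$ with

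$$|D|\le1,\qquad\mathbb E[Dg]=-4\varepsilon,\qquad\mathbb E[Dh^2]\ge0\quad\text{for all thin }h. \tag{6}$$

These objects do not depend on $\mathcal V$.

Let $\xi$ assign an independent random symbol of $\Sigma_i$ to every element of $V_i$, for each $i$. For fixed $\xi$, the function $S\mapsto g(\xi_S)$ is a row of $M_{\mathcal V}$. A factorization of order $r$ therefore gives $g(\xi_S)=\operatorname{tr}(A_\xi B_S)$.

1. *Truncation.* Restrict to the range of $\mathbb E_SB_S$ and change basis so that $\mathbb E_SB_S=I$. This does not increase $r$, and it gives $\operatorname{tr}A_\xi=\mathbb E_Sg(\xi_S)\le1$.

   At least half of the tuples $S$ have $\operatorname{tr}B_S\le2r$. Put $C_S=B_S$ for these tuples and $C_S=0$ for the others. Then $C_S\preceq2rI$ and $\mathbb E_SC_S\preceq I$. The matrix
   $$F(\xi)=\mathbb E_S\,D(\xi_S)C_S$$
   satisfies $-I\preceq F\preceq I$ and, by (6), $\mathbb E_\xi\operatorname{tr}(FA_\xi)\le-2\varepsilon$. Since $\operatorname{tr}(FA_\xi)\ge\min(\lambda_{\min}(F),0)$, we get
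   $$\Pr[\lambda_{\min}(F)\le-\varepsilon]\ge\varepsilon.$$

2. *A witness of low degree.* Let $H=(I-F)^j$ and $z=\mathbb E\operatorname{tr}H^2$. Then $z\ge\varepsilon(1+\varepsilon)^{2j}$. The eigenvalues of $F$ above $-\varepsilon/2$ contribute an amount $z'\le r(1+\varepsilon/2)^{2j}$ to $z$. Choose a positive integer $j=O(\log2r)$ so that $z'\le\varepsilon z/8$. Then
   $$\mathbb E\operatorname{tr}(FH^2)\le-\frac\varepsilon2(z-z')+z'\le-\frac\varepsilon4z. \tag{7}$$

3. *Most of the witness is thin.* For each coordinate of $\xi$, choose an orthonormal basis of functions containing the constant 1, and expand $H$ in the product basis. Write $H=\sum_UH_U$, where $H_U$ collects the terms whose nonconstant factors are indexed exactly by $U\subset\bigcup_iV_i$.

   Each term of $F$ depends on one element of each $V_i$. Hence $H_U=0$ unless $|U\cap V_i|\le j$ for all $i$, and such a set $U$ contains at most $j^q$ tuples. Put $H^S=\sum_{U\supseteq S}H_U$. In the Frobenius norm, orthogonality gives
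   $$\mathbb E_{S,\xi}\|H^S\|^2\le j^qz/|\mathcal V|.$$
   Let $Y=C_S^{1/2}H$, $W=C_S^{1/2}H^S$ and $\eta=2rj^q/|\mathcal V|$. Then $\mathbb E\|Y\|^2\le z$ and $\mathbb E\|W\|^2\le\eta z$.

   Fix $S$ and the symbols outside $S$. Every entry of $Y-W$ is then a thin function of $\xi_S$, so (6) gives $\mathbb E[D(\xi_S)\|Y-W\|^2]\ge0$. By the Cauchy–Schwarz inequality,
   $$\mathbb E\operatorname{tr}(FH^2)=\mathbb E[D(\xi_S)\|Y\|^2]\ge-\mathbb E\big[2\|Y\|\|W\|+\|W\|^2\big]\ge-(2\sqrt\eta+\eta)z. \tag{8}$$

By (7) and (8), $\eta$ is at least a positive constant. Thus $r\log^q(2r)=\Omega(|\mathcal V|)$, which proves the lemma. □

It remains to find robust problems that encode large sets $\mathcal V$. Lee and Kwon use one threshold for the two consecutive items $p_k$ and $p_k+1$. We place these two items at opposite ends of a path. The robust cost can then force the two ends to choose the same $k$. This gives our first main result.

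**Theorem 1.** *Fix any $\Gamma$ and $d_1\ge\cdots\ge d_n>0$, and let $L$ be as in (3). For each $N\ge1$, there is an acyclic shortest path instance with these $n$ uncertain arcs, and additional certain arcs, such that:*

1. *$\operatorname{conv}X$ has linear size at most $N^2+2LN$;*
2. *every formulation of (1) has linear size at least $LN^2-1$;*
3. *every formulation of (1) has semidefinite size at least $\kappa LN^2/\log^3(2LN^2)-1$.*

*Consequently, the bound $L(r+1)$ of Lemma 1 cannot be replaced by $\beta r+C$ for any $\beta<L$ and any $C$ depending only on $d$ and $\Gamma$.*

*Proof.* The graph starts with items $1,\dots,\Gamma-1$ in series. Four layers follow, with $L$, $N$, $N$ and $L$ nodes, and consecutive layers are completely joined by certain arcs. Node $k$ of the first layer is entered from the end of the series by item $p_k$. Node $l$ of the last layer is joined to the sink by item $p_l+1$. Any remaining uncertain items are arcs to dead ends. The flow description of the path polytope needs inequalities only for the $N^2+2LN$ arcs between layers.

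The path through the nodes $(k,u,v,l)$ has

$$f=d_1+\cdots+d_{\Gamma-1}+\max(d_{p_k},\theta_l).$$

Let $w(s)=1$ on $\bigcup_k[\theta_k,d_{p_k}]$ and $w(s)=1/2$ elsewhere. Put $\alpha_k=\int_0^{d_{p_k}}w$ and $\beta_l=\int_0^{\theta_l}(1-w)$. Then

$$\max(d_{p_k},\theta_l)-\alpha_k-\beta_l=\begin{cases}\int_{\theta_l}^{d_{p_k}}(1-w)&\text{if }k\le l,\\[4pt]\int_{d_{p_k}}^{\theta_l}w&\text{if }k>l.\end{cases}$$

By (3), this is zero for $k=l$ and positive otherwise. Hence (E1) holds for the paths $(k,u,v,k)$. Such a path has one arc for each of the pairs $(k,u)$, $(u,v)$ and $(v,k)$, which gives (E2).

The instance therefore encodes a product of three sets with $|\mathcal V|=LN^2$. Parts 2 and 3 follow from Lemmas 2, 3 and 5. Letting $N\to\infty$ gives the last statement. □

With $N=L$, Theorem 1 shows that semidefinite formulations can be larger than the nominal linear program by a factor $\Omega(L/\log^3(2L))$. Most arcs in these instances are certain. To obtain quadratic bounds, we need a constant fraction of uncertain arcs. The graph below adapts an idea from the 4-clique reductions of Saha et al. (2025), who proved conditional lower bounds for partially dynamic shortest paths.

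**Theorem 2.**

1. *For all sufficiently large $m$ and all $1\le\Gamma\le m/2$, there is an acyclic shortest path instance with $m$ arcs and integer deviations of magnitude $O(m)$ whose formulations all have linear size $\Omega(m^2)$ and semidefinite size $\Omega(m^2/\log^4m)$.*
2. *For all sufficiently large $\nu$ and all $1\le\Gamma\le\nu/2$, there are deviations for the $\nu\times\nu$ assignment problem whose formulations all have linear size $\Omega(\nu^4)$ and semidefinite size $\Omega(\nu^4/\log^4\nu)$.*

*Linear sizes $O(m^2)$ and $O(\nu^4)$, respectively, suffice for all instances of these problems.*

*Proof.* The upper bounds follow from Lemma 1.

1. Take ten layers, each a copy of $\{0,\dots,N-1\}$, and join consecutive layers completely. The source is followed by $\Gamma-1$ arcs in series, each of deviation $N^2+4N$. The end of this series is joined to the first layer, and the last layer is joined to the sink.

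   Write a path as $(z_1,\dots,z_{10})$, with arcs $e_i=(z_i,z_{i+1})$. Six of these arcs receive labels, with differences reduced modulo $N$:
   $$(a_1,b_1)=(z_1,z_2),\qquad(a_9,b_9)=(z_{10},z_9),$$
   $$a_3=z_4-z_3,\quad a_4=z_4-z_5,\quad a_6=z_7-z_6,\quad a_7=z_7-z_8.$$
   Let $I=\{3,4,6,7\}$, and put $b_i=0$ for $i\in I$. A labeled arc $e_i$ has deviation
   $$\Delta_i=1+(N+4)a_i+b_i.$$
   All arcs that are neither labeled nor in the initial series are certain. Up to an additive constant, $f$ equals $\tau=\max_i\Delta_i$.

   Each label depends only on its own arc. Hence
   $$\Phi=(\tau-\Delta_1)+(\tau-\Delta_9)+\sum_{i\in I}(a_1-a_i)$$
   equals $2(f-\psi)$ for an affine function $\psi$. Let $\delta=\max_{i\in I}a_i-a_1$.

   (a) If $\delta\ge1$, then $\tau-\Delta_1\ge(N+4)\delta-(N-1)\ge5\delta$, while the last sum is at least $-4\delta$. Hence $\Phi>0$.

   (b) If $\delta\le0$, every term of $\Phi$ is nonnegative. They all vanish exactly when $a_i=a_1$ for $i\in I$ and $(a_9,b_9)=(a_1,b_1)$.

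   Therefore (E1) holds for the $N^4$ paths
   $$(a,\ b,\ u,\ u+a,\ u,\ v,\ v+a,\ v,\ b,\ a),$$
   where sums are taken modulo $N$. On these paths, the arcs $e_1,e_2,e_3,e_5,e_6,e_8$ determine the pairs $(a,b)$, $(b,u)$, $(a,u)$, $(u,v)$, $(a,v)$, $(b,v)$, respectively. This gives (E2) with $q=4$.

   The graph has $9N^2+2N+\Gamma-1$ arcs. Take $N=\lfloor\sqrt{m/22}\rfloor$, add certain arcs to dead ends to reach $m$ arcs, and apply Lemmas 2, 3 and 5.

2. Take the graph above, without dead ends, for $N=\lfloor\nu/20\rfloor$. It has $10N+\Gamma+1\le\nu+1$ nodes. Add isolated nodes to reach $\nu+1$. Index the rows of the assignment problem by the nodes other than the sink, and the columns by the nodes other than the source.

   Call a pair $(i,j)$ allowed if it is an arc or if $i=j$. Arcs keep their deviations, and all other pairs are certain. Since the graph is acyclic, the assignments using only allowed pairs are exactly the source–sink paths completed by diagonal pairs. Subtract from $\psi$ a large multiple of the number of other pairs used. Then (E1) and (E2) hold with $|\mathcal V|=N^4$, and the same lemmas apply. □

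Table 1 collects the bounds.

**Table 1:** Worst-case sizes. In the first row, the deviations are distinct, $L=\lceil(n-\Gamma)/2\rceil+1$, and additive terms independent of $X$ are ignored.

| Quantity | Upper bound (Lemma 1) | Linear lower bound | Semidefinite lower bound |
|---|---|---|---|
| Robust size / nominal linear size | $L$ | $L$ | $\Omega(L/\log^3(2L))$ |
| Acyclic shortest path, $m$ arcs | $O(m^2)$ | $\Omega(m^2)$ | $\Omega(m^2/\log^4m)$ |
| Assignment, $\nu\times\nu$ | $O(\nu^4)$ | $\Omega(\nu^4)$ | $\Omega(\nu^4/\log^4\nu)$ |

Because Lemma 2 allows unions, the bounds also apply to decompositions and to mixed-integer models.

**Corollary 1.** *Consider the shortest path instances of Theorem 2.*

1. *A formulation that is a union of sets of linear size $O(m)$ has $\Omega(m)$ members. If the sets have semidefinite size $O(m)$, it has $\Omega(m/\log^4m)$ members.*
2. *If $k$ variables may be declared binary, where $2^k\le m$, then the smallest mixed-integer linear formulation has $\Theta(m^2/2^k)$ inequalities.*

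*Proof.* The lower bounds follow from Lemmas 2, 3 and 5, because fixing $k$ binary variables gives at most $2^k$ linear systems.

For the upper bound, divide the thresholds into $2^k$ groups of size $\lceil L/2^k\rceil$, with repetitions if necessary. Index the groups by $\beta\in\{0,1\}^k$. Use the system of Lemma 1 with only $\lceil L/2^k\rceil$ copies of $\operatorname{conv}X$, together with a binary vector $\zeta\in\{0,1\}^k$. Replace the equation for $t$ by one lower bound on $t$ for each group $\beta$. This bound uses the thresholds of the group and subtracts a large multiple of the Hamming distance from $\zeta$ to $\beta$. The system satisfies (2) and has $\lceil L/2^k\rceil(m+1)+2^k=O(m^2/2^k)$ inequalities. □

## 3 Concluding Remarks

Within linear programming, the sequence of improvements from $n+1$ to $\lceil(n-\Gamma)/2\rceil+1$ cannot be continued in the worst case. This holds even for shortest paths and for models tailored to a single graph. Semidefinite programming can remove at most a polylogarithmic factor.

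These results concern formulations that are fixed before the nominal costs are known. They are not lower bounds on running time, and they leave room for cost-dependent pruning such as the rule at the end of Lee and Kwon (2014). We do not know whether the logarithmic factors in Lemma 5 are necessary, or whether the semidefinite growth factor is also exactly $L$.
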